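\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newenvironment{pf}{\smallskip\par\noindent\textbf{Proof:\ }}%
  {\hspace*{\fill}\rule{6pt}{6pt}\smallskip\par}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks[4]

\title{Lipschitz Concentration Governs the Broadcast Rate of\\ Dynamic Average Consensus under Relative Signal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many broadcasts are needed to track the average of $r$-dimensional reference signals when only the differences between neighboring signals, and their derivatives, are bounded. The agents know their connected undirected graph and the derivative bound $\dot\varphi$, share a clock, and relay real-valued messages without delay. We introduce a graph parameter $\Gamma_r$, equal to the number $n$ of agents plus the largest total deviation of a Lipschitz map from its mean over a minimum dominating set. For small tolerance $\epsilon$, every algorithm needs $\Omega(\Gamma_r\dot\varphi/(\chi\epsilon))$ broadcasts per unit time in the worst case, where $\chi=\min\{r,\Delta^2\}$ and $\Delta$ is the maximum degree. We construct an event-triggered algorithm that is robust to initialization and uses $O(\Gamma_r\dot\varphi/\epsilon)$. Hence the optimal rate is determined up to a constant factor on every graph for fixed $r$, and for every $r$ at bounded degree. We also determine the order of the optimal time-triggered rate. For scalar signals it is at most $O(\log n)$ times larger, and bounded-degree expanders attain this gap.
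\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that each of $n$ agents in a network measures a signal $\phi_v(t)\in\R^r$, and that all of them must follow the average $\bar\phi(t)$ of these signals. This is the dynamic average consensus problem~\cite{Spanos}, a building block of distributed estimation, optimization and formation control~\cite{Tutorial}. In a wireless network its natural cost is the number of broadcasts.

Event-triggered communication is meant to lower this cost. Kia, Cort\'es and Mart\'inez~\cite{Kia} gave triggering laws with bounded tracking error. George, Yi and Yang~\cite{GYY} proposed a dynamic triggering law with zero steady-state error and no initialization requirement. Later work addresses minimum inter-event times~\cite{Xu} and the choice of communication partners and message contents~\cite{Kee}. These papers analyze particular algorithms, and so they leave open how much communication the problem itself requires.

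We take up this question for the signal class of~\cite{GYY}. That class places no bound on the signals. It bounds only the differences $\phi_u-\phi_v$ and $\dot\phi_u-\dot\phi_v$ between neighbors, the latter by $\dot\varphi$. An agent therefore cannot tell from its own signal whether it is leaving the average or moving with it. Its offset from the average can drift at $\dot\varphi$ times its mean distance from the other agents. Periodic averaging on a spanning tree keeps up with this drift, at the price of $O(n\operatorname{diam}(\G)\dot\varphi/\epsilon)$ broadcasts per unit time on a graph $\G$. However, the velocities form a Lipschitz function on the graph. If such functions concentrate around their means, few agents can drift quickly at once. The difficulty is to find those agents without polling everyone.

Related communication bounds appear in distributed functional monitoring~\cite{CMY} and distributed online tracking~\cite{TLT}, where one coordinator must follow the aggregate. Lower bounds on the convergence time of static averaging are given in~\cite{OT}. The largest variance of a Lipschitz function on a graph is the spread constant of Alon, Boppana and Spencer~\cite{ABS}, and our parameter $\Gamma_r$ is a first-moment relative of it. We know of no earlier characterization of the broadcast rate on general graphs under relative bounds.

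Section~\ref{sec:lower} proves a lower bound, Section~\ref{sec:upper} constructs an algorithm, and Section~\ref{sec:tt} treats fixed schedules. Throughout, the graph and $\dot\varphi$ are known, clocks are synchronized, and messages are real-valued and instantaneous. The results are as follows.
\begin{itemize}
\item For small $\epsilon$, the optimal worst-case rate is of order $\Gamma_r\dot\varphi/\epsilon$ on every connected graph if $r$ is fixed, and for every $r$ if the degree is bounded. Vanishing tolerances, and hence zero steady-state error, are also covered.
\item For time-triggered algorithms, $\Gamma_r$ is replaced by its large-$r$ value $\Gamma_\infty=O(\Gamma_1\log n)$.
\item On bounded-degree expanders, $\Gamma_r$ is of order $n\log(1+\min\{r,n\})$. Event triggering thus saves a factor of order $\log n$ for scalar signals, and the saving fades as the dimension grows.
\end{itemize}
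The proofs borrow four standard devices: the rectangle argument of communication complexity~\cite{KN}, dyadic truncation~\cite{BCLS}, removal of a largest non-expanding set~\cite{Kriv}, and clustering by balls at geometric scales~\cite{AP}.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

The $\infty$-norm on $\R^r$ is written $\|\cdot\|$, the unit vectors are $\mathbf e_l$, and $f^l$ is coordinate $l$ of $f$. Let $a_+=\max\{a,0\}$, taken coordinatewise for vectors. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\subsection*{Network Model}

Let $\G(\V,\mathcal E)$ be a connected undirected graph with $n\ge2$ vertices, maximum degree $\Delta$ and hop distance $d_\G$. The set of vertices within distance $s$ of a set $A$ is $B_\G(A,s)$. A map $f:\V\to\R^r$ is \emph{Lipschitz} if $\|f(u)-f(v)\|\le1$ on every edge. Its mean over $\V$ is $\bar f$. Let $\bar d(v)$ be the mean of $d_\G(\cdot,v)$.

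Fix a smallest set $D$ with $B_\G(D,1)=\V$, that is, a minimum dominating set. For $A\subseteq D$ and $Y\subseteq\V$,
\begin{equation}\label{eq:exchange}
B_\G(A,1)\subseteq B_\G(Y,1)\ \Longrightarrow\ |Y|\ge|A|,
\end{equation}
because $(D\setminus A)\cup Y$ is then dominating. Define
\begin{align}
\Gamma_r&\triangleq n+\max_{f:\V\to\R^r\text{ Lipschitz}}\ \sum_{v\in D}\|f(v)-\bar f\|,\label{eq:gamma}\\
\Gamma_\infty&\triangleq n+\sum_{v\in D}\bar d(v).
\end{align}
All results hold for every choice of $D$.

\begin{remark}\label{rem:gamma}
Since $\|f(v)-\bar f\|\le\bar d(v)$, we have $\Gamma_1\le\Gamma_r\le\Gamma_\infty$. The map with coordinates $d_\G(\cdot,u)$, $u\in D$, shows that $\Gamma_r=\Gamma_\infty$ for $r\ge|D|$.
\end{remark}

\section{Problem Formulation}\label{sec:problem}

Agent $v$ observes a continuously differentiable signal $\phi_v:[0,\infty)\to\R^r$ and outputs an estimate $x_v(t)$ of $\bar\phi(t)=\frac1n\sum_u\phi_u(t)$. We use the two standing assumptions of~\cite{GYY}, with given constants $\varphi,\dot\varphi>0$.

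\begin{assumption}\label{as:graph}
The agents communicate over a fixed connected undirected graph $\G$.
\end{assumption}

\begin{assumption}\label{as:signal}
For every edge $(u,v)$ and every $t\ge0$,
\[
\|\phi_u(t)-\phi_v(t)\|\le\varphi,\qquad
\|\dot\phi_u(t)-\dot\phi_v(t)\|\le\dot\varphi .
\]
\end{assumption}

Inputs that satisfy Assumption~\ref{as:signal} are \emph{admissible}. The next assumption describes the class of algorithms.

\begin{assumption}\label{as:model}
The agents know $\G$, $\varphi$ and $\dot\varphi$, and share a clock. A broadcast may have any content and reaches all neighbors immediately. Several numbered rounds of broadcasts may occur at one instant. An agent's decision to broadcast, its message and its estimate are functions of the time and round, of its own signal so far, and of the broadcasts it has received, with their times and senders. Each bounded time interval contains finitely many broadcasts.
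\end{assumption}

In particular, an algorithm may use unlimited memory and may convey information by timing or by silence.

To allow for vanishing errors, fix numbers $\epsilon_m\in(0,\varphi/64]$, $m\ge0$, with divergent sum. Set $T_0=0$ and $T_{m+1}=T_m+64\epsilon_m/\dot\varphi$. On the \emph{epoch} $[T_m,T_{m+1})$ the tolerance is $\epsilon(t)=\epsilon_m$. An algorithm is \emph{valid} if, for each admissible input,
\begin{equation}\label{eq:valid}
\max_v\|x_v(t)-\bar\phi(t)\|\le\epsilon(t)
\end{equation}
for all sufficiently large $t$. Let $N(M)$ count the broadcasts of all agents in the first $M$ epochs. The \emph{rate} on a given input is $\liminf_{M\to\infty}N(M)/M$. Note that
\[
M=\frac{\dot\varphi}{64}\int_0^{T_M}\frac{dt}{\epsilon(t)} .
\]
For constant tolerance, a rate of order $\Gamma_r$ therefore means order $\Gamma_r\dot\varphi/\epsilon$ broadcasts per unit time.

\section{Lower Bound on the Broadcast Rate}\label{sec:lower}

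\subsection{Test Signals}

Divide every epoch into $q$ equal half-open intervals, called \emph{$q$-slots}. For a slot $I$ define
\[
b_I(t)=\frac{\dot\varphi|I|}{\pi}\sin^2\frac{\pi(t-\inf I)}{|I|},\qquad t\in I,
\]
and $b_I=0$ elsewhere. This function is $C^1$, with $0\le b_I\le\varphi$ and $|\dot b_I|\le\dot\varphi$. At the midpoint of $I$ it exceeds $20\epsilon/q$, where $\epsilon$ is the current tolerance. A slot is \emph{bad} if \eqref{eq:valid} fails at its midpoint. For each $q$ and each admissible input, a valid algorithm has finitely many bad $q$-slots.

We use the strong law for martingales in the following form. If $X_1,X_2,\ldots$ are uniformly bounded and adapted, and each has conditional mean at least $c$ given the past, then $\liminf_M M^{-1}\sum_{m\le M}X_m\ge c$ almost surely.

The first lemma shows that many agents must speak.

\begin{lemma}\label{lem:speak}
Every valid algorithm has rate at least $n/5$ on some admissible input.
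\end{lemma}

\begin{pf}
On each epoch $I$ let $\phi_v=\omega_vb_I\mathbf e_1$, with a fresh uniform $\omega\in\{0,1\}^\V$. Condition on the earlier epochs, and suppose first that no $\omega$ makes $I$ bad.

Let $\omega^v$ be $\omega$ with bit $v$ flipped. Call $v$ \emph{idle} at $\omega$ if it makes no broadcast in $I$ under either $\omega$ or $\omega^v$. For idle $v$, these two executions have the same broadcasts. Indeed, consider the first round in which they differ. Agent $v$ is silent in both, and every other agent has the same information in both, which is a contradiction.

Flipping any set of idle bits also leaves the broadcasts unchanged. In a first differing round, each unflipped agent would act as under $\omega$, and each flipped agent $v$ would act as under $\omega^v$ and stay silent.

Let $n_0$ agents be idle at $\omega$, and fix an agent $v_0$. Set all idle bits other than that of $v_0$ first to $0$ and then to $1$. The estimate of $v_0$ is the same in both cases. At the midpoint this gives $20\epsilon(n_0-1)/n\le2\epsilon$, so $n_0\le1+n/10\le3n/5$. An agent broadcasts with at least half the probability that it is not idle. Hence the expected number of agents that broadcast in $I$ is at least $n/5$.

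Now let $X_I$ be the number of agents that broadcast in $I$, plus $n2^n$ if $I$ is bad. Its conditional mean is at least $n/5$ whether or not some $\omega$ makes $I$ bad. Only finitely many epochs are bad, so the strong law completes the proof.
\end{pf}

The second lemma shows that agents far from the average must hear broadcasts often. It treats several time scales within one input.

\begin{lemma}\label{lem:hear}
Consider finitely many maps $h_\alpha:\V\to\R^r$, sets $A_\alpha\subseteq D$ and integers $1\le q_\alpha\le8\|\bar h_\alpha\|$. Suppose that
\begin{itemize}
\item $\sum_\alpha|h^l_\alpha(u)-h^l_\alpha(v)|\le1$ for every edge $(u,v)$ and every coordinate $l$;
\item $h_\alpha$ vanishes on $B_\G(A_\alpha,1)$;
\item each vertex lies in at most $\kappa$ of the sets $B_\G(A_\alpha,2)$.
\end{itemize}
Then every valid algorithm has rate at least $\sum_\alpha q_\alpha|A_\alpha|/(2\kappa)$ on some admissible input.
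\end{lemma}

\begin{pf}
With independent uniform bits $\omega_{\alpha,I}$, let
\[
\phi_v=\sum_\alpha h_\alpha(v)\sum_{q_\alpha\text{-slots }I}\omega_{\alpha,I}\,b_I .
\]
The first condition makes this input admissible. Fix $\alpha$ and condition on the bits of all other indices. For a $q_\alpha$-slot $I$, fix the earlier bits and compare the two values of $\omega_{\alpha,I}$. The two averages differ by more than $2\epsilon$ at the midpoint of $I$. An agent in $B_\G(A_\alpha,1)$ sees the same signal in both cases.

If $I$ is bad in neither execution, every such agent must receive a broadcast during $I$ in at least one of them. By \eqref{eq:exchange}, the two executions together then have at least $|A_\alpha|$ distinct senders in $B_\G(A_\alpha,2)$.

Let $X_I$ be the number of agents of $B_\G(A_\alpha,2)$ that broadcast in $I$, plus $|A_\alpha|$ if $I$ is bad. Its conditional mean is at least $|A_\alpha|/2$. By the strong law, the agents of $B_\G(A_\alpha,2)$ almost surely broadcast at rate at least $q_\alpha|A_\alpha|/2$. Summing over $\alpha$ counts each broadcast at most $\kappa$ times.
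\end{pf}

\subsection{Lower Bound Result}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:graph}--\ref{as:model}, every valid algorithm has an admissible input on which
\[
\liminf_{M\to\infty}\frac{N(M)}{M}\ge\frac{\Gamma_r}{325\,\chi},
\qquad \chi=\min\{r,\Delta^2\}.
\]
\end{theorem}

\begin{pf}
Let $f$ attain the maximum in \eqref{eq:gamma}, shifted so that each coordinate has median zero over $\V$. Since $f=f_+-(-f)_+$, one of these two nonnegative maps, say $g$, satisfies
\begin{equation}\label{eq:split}
\Gamma_r-n\le2\sum_{v\in D}\|g(v)-\bar g\|\le2(P+|D|\mu),
\end{equation}
where $P=\sum_{v\in D}\|g(v)\|$ and $\mu=\|\bar g\|$. The map $g$ is Lipschitz, and each coordinate vanishes on at least half of $\V$.

We apply Lemma~\ref{lem:speak} once and Lemma~\ref{lem:hear} at most twice. Let $\Lambda$ be the largest of the resulting lower bounds, so that $n\le5\Lambda$. The first step bounds $P$ and the second bounds $|D|\mu$.

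For $v\in D$ choose a coordinate $l(v)$ that attains $\|g(v)\|$. For each coordinate $l$ and each $k\ge0$, set $q_{lk}=2^{k+2}$ and
\begin{align*}
A_{lk}&=\{v\in D: l(v)=l,\ 2^{k+2}\le g^l(v)<2^{k+3}\},\\
h_{lk}&=\min\{2^k,(2^{k+1}-g^l)_+\}\,\mathbf e_l .
\end{align*}
Keep the pairs with $A_{lk}\ne\emptyset$. The number $|h^l_{lk}(u)-h^l_{lk}(v)|$ is the length of the part of $[2^k,2^{k+1}]$ between $g^l(u)$ and $g^l(v)$. This gives the first condition of Lemma~\ref{lem:hear}. Since $h^l_{lk}=2^k$ on at least half of $\V$, we have $8\|\bar h_{lk}\|\ge q_{lk}$.

On $B_\G(A_{lk},2)$ we have $2^{k+1}\le g^l<2^{k+4}$. Hence $h_{lk}$ vanishes there, and each vertex lies in at most $3r$ of these sets. As the $A_{lk}$ are disjoint, it also lies in at most $1+\Delta^2$ of them. So we may take $\kappa=3\chi$. Finally, $\sum q_{lk}|A_{lk}|\ge(P-4n)/2$. Therefore
\[
P\le12\chi\Lambda+4n\le32\chi\Lambda .
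\]

For the second step, suppose that $\mu\ge4$ and $|D|\mu>4P$. Choose $l$ with $\bar g^l=\mu$. The set $A=\{v\in D:g^l(v)\le\mu/2\}$ contains at least half of $D$. The Lipschitz map $h=(g^l-3\mu/4)_+\mathbf e_l$ vanishes on $B_\G(A,1)$, and $\|\bar h\|\ge\mu/4$. Lemma~\ref{lem:hear}, with this one map and $q=\lceil\mu\rceil$, gives $\Lambda\ge|D|\mu/4$. In all cases, then,
\[
|D|\mu\le\max\{4n,4P,4\Lambda\}\le128\chi\Lambda .
\]
Substituting in \eqref{eq:split} gives $\Gamma_r\le325\chi\Lambda$.
\end{pf}

\begin{remark}
The input distributions do not depend on the algorithm. By Fubini's theorem, the bound also holds almost surely, on some input, for a randomized algorithm that is almost surely valid on each input.
\end{remark}

\section{Event-Triggered Algorithm with Rate $O(\Gamma_r)$}\label{sec:upper}

The algorithm polls poorly expanding parts of the network frequently. Elsewhere it polls a sparse hierarchy of hubs, which pass corrections down when a threshold is crossed.

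\subsection{Local Scales of the Network}

Assign to each $v\in\V$ a vertex $p(v)\in D$ at distance at most one, with $p(v)=v$ on $D$. Let $\HH$ be the graph on $D$ that joins vertices at $\G$-distance at most three. In this section $d$ and $B$ refer to $\HH$. Put
\[
w_u=|p^{-1}(u)|/n,\qquad \langle f\rangle=\sum_{u\in D}w_uf(u).
\]
The map $p$ sends adjacent vertices to equal or adjacent ones. Thus $\HH$ is connected, and $f\circ p$ is Lipschitz on $\G$ whenever $f:D\to\R^r$ is Lipschitz on $\HH$. For such $f$,
\begin{equation}\label{eq:conc}
\sum_{u\in D}\|f(u)-\langle f\rangle\|\le\Gamma_r ,
\end{equation}
with $\Gamma_1$ on the right if $f$ is scalar. Define the integers
\[
\sigma=\lceil100\Gamma_1/|D|\rceil,\qquad R_j=4^j\sigma\quad(j\ge0).
\]
The next lemma gives each vertex a scale beyond which its balls grow exponentially.

\begin{lemma}\label{lem:scale}
There is a Lipschitz function $\rho:D\to[0,\infty)$ that is positive on fewer than $|D|/8$ vertices and satisfies $\sum_u\rho(u)\le3\Gamma_1$ and $\langle\rho\rangle\le\sigma/50$. Moreover, if $\rho(v)\le R_j/2$, then for every integer $m\ge1$,
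\begin{equation}\label{eq:growth}
|B(v,mR_j)|\ge\min\{|D|/8,\ 2^{m-2}R_j\}.
\end{equation}
\end{lemma}

\begin{pf}
If a Lipschitz function $f\ge0$ vanishes on at least half of $D$, then \eqref{eq:conc} gives
\begin{equation}\label{eq:half}
\langle f\rangle\le2\Gamma_1/|D|\le\sigma/50,\qquad \sum_uf(u)\le3\Gamma_1 .
\end{equation}
Let $U_j\subseteq D$ be a largest set, possibly empty, such that
\[
|U_j|\le|D|/4,\qquad |B(U_j,R_j)|\le2|U_j| .
\]
Put $f_j=(R_j-d(\cdot,U_j))_+$, with $f_j=0$ if $U_j=\emptyset$. By \eqref{eq:half}, $R_j|U_j|\le3\Gamma_1$. So $U_j$ is empty for large $j$, and
\[
\sum_j|B(U_j,R_j)|\le8\Gamma_1/\sigma<|D|/8 .
\]
Let $\rho=\max_jf_j$. It is Lipschitz and supported on the union of these sets, and \eqref{eq:half} applies to it.

Suppose that $\rho(v)\le R_j/2$, so that $d(v,U_j)\ge R_j/2$. Put $S_m=B(v,mR_j)\setminus U_j$. By connectedness, $|S_1|\ge\min\{|D|,R_j/2\}$. If $|S_m|\le|D|/8$, then $U_j\cup S_m$ is larger than $U_j$ and has at most $|D|/4$ elements. The choice of $U_j$ forces
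\[
|B(U_j\cup S_m,R_j)|>2|U_j|+2|S_m| .
\]
Hence $B(S_m,R_j)\setminus B(U_j,R_j)$, which lies in $S_{m+1}$, has more than $2|S_m|$ elements. The increasing sets $S_m$ thus double in size until they exceed $|D|/8$. This proves \eqref{eq:growth}.
\end{pf}

Let $P_j=\{u:\rho(u)\le R_j/2\}$ and $P_{-1}=\emptyset$. The \emph{class} $j(u)$ is the least $j$ with $u\in P_j$. Since $R_{j(u)}\le\sigma+8\rho(u)$,
\begin{equation}\label{eq:classes}
\sum_{u\in D}R_{j(u)}\le125\Gamma_1,\qquad \sum_{u\in D}w_u4^{j(u)}\le2 .
\end{equation}

\subsection{Communication Hierarchy}

We build a rooted tree whose nodes are simulated by agents of $D$. A node $a$ has a class $j_a$, a level $k_a\ge j_a$ and a \emph{gap} $i_a=k_a-j_a$. Distances and signals of nodes are those of their agents. Fix $o\in P_0$ and an integer $K$ that exceeds all classes and satisfies $2^K\sigma\ge\operatorname{diam}(\HH)$.

\emph{Hubs.} For $0\le j<k\le K$, let $s_{jk}=2^{j+k}\sigma$. Choose a maximal set of vertices $v\in P_j$ whose balls $B(v,s_{jk})$ are pairwise disjoint and avoid $P_{j-1}$. For $j=0$, include $o$. Each chosen vertex carries a \emph{hub} of class $j$ and level $k$. The only hub of level $K$ is at $o$, and it is the root.

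Every $v\in P_j$ lies within $2s_{jk}$ of a hub of level $k$ and class at most $j$. If $B(v,s_{jk})$ avoids $P_{j-1}$, this follows from maximality. Otherwise, induction on $j$ bounds the distance by $s_{jk}+2s_{j-1,k}=2s_{jk}$.

A hub of class $j$ and level $k<K$ can therefore be given a parent of level $k+1$ and class at most $j$ within distance $2s_{j,k+1}=4s_{jk}$. For a hub at $o$, choose the next hub at $o$.

\emph{Leaves.} Each $u\in D$ carries a \emph{leaf} of class and level $j(u)$. Among the vertices of class $j$, choose a maximal set of \emph{centers} with pairwise distances above $R_j/16$. Assign every vertex within $R_j/16$ of these centers to the nearest one, breaking ties by a fixed order. The resulting \emph{regions} cover class $j$. Each is connected, since it contains shortest paths from its vertices to its center. The class-$j$ leaves in one region form a \emph{cell}. They receive a common parent, a hub of level $j+1$ and class at most $j$ within $2s_{j,j+1}=4R_j$ of the center.

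Every nonroot node $a$ now has a parent $a^+$ with
\begin{equation}\label{eq:parent}
\begin{gathered}
k_{a^+}=k_a+1,\qquad j_{a^+}\le j_a,\qquad i_{a^+}\ge i_a+1,\\
d(a,a^+)\le5\cdot2^{j_a+k_a}\sigma .
\end{gathered}
\end{equation}

A \emph{link} is a cell or a single nonroot hub. It inherits the parent, class, level and gap of its members. A hub at $o$ needs no broadcasts to reach its parent, and all other links are called \emph{proper}. Their costs will be charged to the following sets.

\begin{lemma}\label{lem:territory}
Each proper link $Q$, of class $j$ and gap $i$, has a nonempty \emph{territory} $Y_Q\subseteq D$ such that:
\begin{itemize}
\item[(a)] some subtree of $\HH$ with $\lesssim16^{-i}|Y_Q|$ edges contains $Q$ and its parent;
\item[(b)] each $u\in Y_Q$ is within $5\cdot2^iR_j$ of the parent, and $j-1\le j(u)\le j+i+1$;
\item[(c)] links with the same class and gap have disjoint territories.
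\end{itemize}
\end{lemma}

\begin{pf}
For a cell, $i=0$ and we take its region. This contains the ball of radius $R_j/32$ about the center, so it has at least $\min\{|D|,R_j/32\}$ vertices. The parent is within $\min\{|D|,4R_j\}$ of the center, which gives (a). On the region $\rho\le R_j/2+R_j/16$, and if $j\ge1$ also $\rho>R_j/8-R_j/16$. This gives (b).

For a hub at $v$, put $s=s_{j,j+i}=2^iR_j$ and take $Y_Q=B(v,s)$. This ball avoids $P_{j-1}$, and $\rho\le R_j/2+s\le R_{j+i+1}/2$ on it. This gives (b). For (a), we claim that
\begin{equation}\label{eq:big}
|Y_Q|\ge2^{2^{i-1}-2}R_j .
\end{equation}
Use \eqref{eq:growth} with $m=2^{i-1}$. It suffices to find one ball of radius $s/2$, centered in $P_j$, with fewer than $|D|/8$ vertices, for then the minimum in \eqref{eq:growth} is its second term.

If $j\ge1$, the ball $B(v,s/2)$ will do, because $\rho>0$ on it. If $j=0$, then $v\ne o$ and $d(o,v)>2s$. The function $d(\cdot,o)$ is at most $s/2$ on $B(o,s/2)$ and at least $3s/2$ on $B(v,s/2)$. If both balls had at least $|D|/8$ vertices, \eqref{eq:conc} would give $\Gamma_1\ge s|D|/8$, contrary to the choice of $\sigma$. This proves \eqref{eq:big}.

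Consequently $32^iR_j\lesssim|Y_Q|$. A shortest path to the parent has at most $4\cdot2^iR_j$ edges, which gives (a). Property (c) holds by construction.
\end{pf}

\subsection{Event-Triggered Algorithm}

The algorithm restarts in each \emph{frame} of length $\tau$. We describe one frame, measuring time in units of $\tau$ and signals in units of $\dot\varphi\tau$. The frame is then $[0,1)$, and $\dot\varphi=1$.

At time $0$, all agents learn $\bar\phi(0)$ by summing up a spanning tree of $\G$ and sending the result back. This takes at most $2n$ broadcasts. Define
\[
\psi_v(t)=\phi_v(t)-\phi_v(0),\qquad y_u=\langle\psi\rangle-\psi_u\quad(u\in D).
\]
Each node $a$ stores an approximation $z_a$ of $y_a$. Agent $v$ outputs
\begin{equation}\label{eq:output}
x_v(t)=\bar\phi(0)+\psi_v(t)+z_{p(v)}(t),
\end{equation}
where $z_u$ denotes the value at the leaf of $u$. Since $\|\psi_v-\psi_{p(v)}\|\le1$ for every $v$,
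\begin{equation}\label{eq:reduce}
\|x_v-\bar\phi\|\le2+\|z_{p(v)}-y_{p(v)}\| .
\end{equation}

The \emph{$k$-ticks} are the multiples of $1/R_k$ in $[0,1)$. Each is also a $(k+1)$-tick. For a nonroot node $a$, let $\delta_a(t)$ be the value of $\psi_a-\psi_{a^+}$ at the latest $k_a$-tick. Let $W_a$ be the sum of $w_u$ over the leaves in the subtree of $a$. Define
\begin{equation}\label{eq:Z}
Z_{\rm root}=\sum_{a\ne{\rm root}}W_a\delta_a,\qquad Z_a=Z_{a^+}-\delta_a .
\end{equation}
An \emph{update} of $a$ at time $t$ sets $z_a=Z_a(t)$, and $z_a$ is constant between updates. The root is updated at every $K$-tick. Any other node $a$ is updated at every $k_a$-tick. It also receives a \emph{triggered} update at any other time $t$ at which $a^+$ is updated and
\begin{equation}\label{eq:trigger}
\|Z_{a^+}(t)-Z_{a^+}(t_a)\|>360\cdot2^{-i_a},
\end{equation}
where $t_a$ is the previous update time of $a$. Thus a node is updated only when its parent is, and the members of a cell are updated together.

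\subsection{Implementation}\label{sec:impl}

Each $K$-tick $t$ consists of an upward and a downward sweep. Node $a$ maintains $F_a=\sum_cW_c\delta_c$, where $c$ runs over its strict descendants.

The upward sweep visits, in increasing order of level, the links for which $t$ is a tick of their own level. A link $Q$ delivers $\sum_{a\in Q}(W_a\psi_a(t)+F_a)$ to its parent $b$, adding the terms along its subtree of $\HH$. The parent subtracts $\sum_{a\in Q}W_a\psi_b(t)$ and stores the result, which is $\sum_{a\in Q}(W_a\delta_a+F_a)$. This stays correct until the next tick of $Q$, because descendants have lower levels. The sum of the stored values is $F_b$, and $F_{\rm root}=Z_{\rm root}$.

In the downward sweep, an updated node $b$ knows $Z_b(t)$ and can test \eqref{eq:trigger} for each child link. At a tick of that link it sends $Z_b(t)+\psi_b(t)$, and each member $a$ subtracts $\psi_a(t)$. At a triggered update it sends $Z_b(t)-Z_b(t_a)$, and each member adds this to $z_a$. In both cases $a$ obtains $Z_a(t)$. An updated leaf then broadcasts its value for use in \eqref{eq:output}.

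An edge of $\HH$ is crossed with at most three broadcasts. By Lemma~\ref{lem:territory}(a), one update of a proper link $Q$ of gap $i$ costs $\lesssim16^{-i}|Y_Q|$ broadcasts, including its share of the upward sweep.

\subsection{Tracking and Communication Result}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:graph}--\ref{as:model}, run the algorithm above with $\tau=\epsilon_m/(812\dot\varphi)$ in epoch $m$. Then \eqref{eq:valid} holds for all $t\ge0$, and each epoch has at most $C\Gamma_r$ broadcasts, where $C$ is an absolute constant. Each broadcast carries one vector in $\R^r$ and a routing label. The guarantees for a frame do not depend on the values stored before it.
\end{theorem}

\begin{pf}
Every variable is overwritten at time $0$, which gives the last claim. An epoch has $64\cdot812$ frames. It therefore suffices to show that a normalized frame has error at most $812$ and $\lesssim\Gamma_r$ broadcasts.

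The first step bounds the error. Let $\xi_c=\psi_c-\psi_{c^+}-\delta_c$ and $\Xi_\ell=\sum_{c:\,k_c=\ell}W_c\xi_c$ for $\ell<K$. Telescoping along the tree gives $y_{\rm root}=\sum_cW_c(\psi_c-\psi_{c^+})$. Hence
\begin{equation}\label{eq:error}
y_a-Z_a=\sum_\ell\Xi_\ell-\sum_{c\in\Pi(a)}\xi_c ,
\end{equation}
where $\Pi(a)$ consists of $a$ and its ancestors, without the root.

The error $\xi_c$ vanishes at $k_c$-ticks. Between them, \eqref{eq:parent} gives $\|\dot\xi_c\|\le3d(c,c^+)\le15\cdot2^{j_c+k_c}\sigma$. So $\|\xi_c\|\le15\cdot2^{-i_c}$. Gaps increase toward the root, and therefore
\begin{equation}\label{eq:path}
\sum_{c\in\Pi(a)}\|\xi_c\|\le30\cdot2^{-i_a}.
\end{equation}
The path from a leaf $u$ has at most one node of level $\ell$, and its class is at most $j(u)$. By \eqref{eq:classes}, $\sum_{k_c=\ell}W_c2^{j_c}\le2$. Thus
\begin{equation}\label{eq:level}
\|\Xi_\ell\|\le30\cdot2^{-\ell},\qquad \|\dot\Xi_\ell\|\le30\cdot2^\ell\sigma,
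\end{equation}
where the second bound holds between $\ell$-ticks. It follows that $\|y_a-Z_a\|\le90$.

Let $t_a\le t_b\le t$ be the latest update times of $a$ and $b=a^+$. The sample $\delta_a$ is constant on $[t_a,t]$. Either $t_b=t_a$ or the test \eqref{eq:trigger} failed at $t_b$. Hence
\begin{align*}
\|Z_a(t)-z_a(t)\|&=\|Z_b(t)-Z_b(t_a)\|\\
&\le\|Z_b(t)-z_b(t)\|+360\cdot2^{-i_a}.
\end{align*}
Since $z_{\rm root}=Z_{\rm root}$, summing along $\Pi(a)$ gives $\|Z_a-z_a\|\le720$. By \eqref{eq:reduce}, the tracking error is at most $2+90+720=812$.

The second step counts triggered updates. Let $\vartheta(u)=\int_0^1\|\dot y_u\|\,dt$. At each time, $\dot\psi/3$ is Lipschitz on $\HH$. With \eqref{eq:conc} this gives
\begin{equation}\label{eq:tv}
\sum_{u\in D}\vartheta(u)\le3\Gamma_r,\qquad |\vartheta(u)-\vartheta(u')|\le3d(u,u').
\end{equation}
Let $a$ have level $k$, gap $i$ and parent $b$, and consider a triggered update at time $t$. The interval $(t_a,t]$ contains no tick of level at most $k$, and it is shorter than $1/R_k$. We bound the change of $y_b-Z_b$ from $t_a$ to $t$ by means of \eqref{eq:error}.

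By \eqref{eq:level}, the levels $\ell<k$ contribute at most $\sum_{\ell<k}30\cdot2^\ell\sigma/R_k\le30\cdot2^{-k}$, and the levels $\ell\ge k$ at most $120\cdot2^{-k}$. By \eqref{eq:path}, the path $\Pi(b)$ contributes at most $60\cdot2^{-i_b}\le30\cdot2^{-i}$. As $i\le k$, the total is at most $180\cdot2^{-i}$, which is half the threshold in \eqref{eq:trigger}. Therefore
\[
\|y_b(t)-y_b(t_a)\|>180\cdot2^{-i}.
\]
These intervals are disjoint for different updates of $a$. So $a$ has at most $2^i\vartheta(b)$ triggered updates.

The last step sums the costs. Let $Q$ be a proper link with class $j$, gap $i$ and parent $b$. By Lemma~\ref{lem:territory}(b) and \eqref{eq:tv}, its number of updates is at most
\[
4^iR_j+2^i\vartheta(b)\lesssim4^i\big(R_{j(u)}+\vartheta(u)\big)
\]
for every $u\in Y_Q$. Each update costs $\lesssim16^{-i}|Y_Q|$, so the total cost of $Q$ is
\[
\lesssim4^{-i}\sum_{u\in Y_Q}\big(R_{j(u)}+\vartheta(u)\big).
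\]
By Lemma~\ref{lem:territory}(b) and (c), a vertex lies in at most $i+3$ territories of gap $i$. The number of broadcasts in the frame is thus
\[
\lesssim n+\sum_{i\ge0}\frac{i+3}{4^i}\sum_{u\in D}\big(R_{j(u)}+\vartheta(u)\big)\lesssim\Gamma_r ,
\]
by \eqref{eq:classes} and \eqref{eq:tv}.
\end{pf}

\begin{remark}
The constants are large and have not been optimized. The hierarchy is computed once from $\G$, and we do not claim that this can be done in polynomial time.
\end{remark}

\section{Time-Triggered Communication}\label{sec:tt}

An algorithm is \emph{time-triggered} if the broadcast times of each agent do not depend on the input. Different agents may follow different, aperiodic schedules.

\begin{theorem}\label{thm:tt}
Under Assumptions~\ref{as:graph}--\ref{as:model}, for every $r$, each valid time-triggered algorithm has rate at least $\Gamma_\infty/31$, and some valid time-triggered algorithm uses $\lesssim\Gamma_\infty$ broadcasts per epoch. Moreover, $\Gamma_\infty\lesssim\Gamma_1\log n$.
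\end{theorem}

\begin{pf}
We begin with the lower bound. Fix an agent $u$ and an integer $1\le q\le8\bar d(u)$. Consider the inputs $\phi_v=d_\G(v,u)\sum_I\omega_Ib_I\mathbf e_1$, where $I$ runs over the $q$-slots. If $u$ is scheduled to hear nothing in $I$, one value of $\omega_I$ makes $I$ bad. Choosing the bits in order shows that $u$ hears a broadcast in all but finitely many $q$-slots.

Put $A_k=\{v\in D:2^{k+2}\le\bar d(v)<2^{k+3}\}$ for $k\ge0$. Since $\bar d$ is Lipschitz, the preceding conclusion applies with $q=2^{k+2}$ to every $u\in B_\G(A_k,1)$. By \eqref{eq:exchange}, every sufficiently late $q$-slot has at least $|A_k|$ senders in $B_\G(A_k,2)$. Each vertex lies in at most three of these sets. So the rate $\Lambda$ satisfies
\[
3\Lambda\ge\sum_k2^{k+2}|A_k|\ge(\Gamma_\infty-5n)/2 .
\]
Lemma~\ref{lem:speak} gives $n\le5\Lambda$, and hence $\Gamma_\infty\le31\Lambda$.

For the upper bound, use the notation of Section~\ref{sec:upper}. Let $\mu(u)=\langle d(\cdot,u)\rangle$, so that
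\begin{equation}\label{eq:mu}
\mu(u)\le\bar d(u)\le1+3\mu(u).
\end{equation}
Take a shortest-path tree of $\HH$, rooted at a minimizer $o'$ of $\mu$. Write $\operatorname{dep}(u)$ for the depth of $u$ and $\operatorname{ht}(u)$ for the height of its subtree. Then $\operatorname{dep}(u)\le\mu(u)+\mu(o')\le2\mu(u)$.

Split the tree into paths by joining each nonleaf vertex to a child of greatest height. On a path with $L+1$ vertices the heights are $0,\ldots,L$, and the depths are distinct nonnegative integers. Hence $\sum_u\operatorname{ht}(u)\le\sum_u\operatorname{dep}(u)$. Let $\nu(u)$ be the least power of two that is at least
\[
1+\mu(o')+\operatorname{dep}(u)+\operatorname{ht}(u).
\]
Then $\nu$ does not increase away from the root, $\nu\ge\mu$, and $\sum_u\nu(u)\lesssim\Gamma_\infty$.

Run the sweeps of Section~\ref{sec:impl} on this tree, with $W_u$ the total weight of the subtree of $u$. Vertex $u$ has its ticks at the multiples of $1/\nu(u)$. It is updated only then, and broadcasts $z_u$ afterwards. A frame costs $\lesssim n+\sum_u\nu(u)\lesssim\Gamma_\infty$.

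The sampling errors on the path from any vertex $u'$ to the root sum to at most $3\operatorname{dep}(u')/\nu(u')\le3$. The error at the root is a weighted average of these sums. At a tick of $u$, the errors on its own path vanish, so $\|y_u-z_u\|\le3$. Until the next tick, $y_u$ moves by at most $3\mu(u)/\nu(u)\le3$. By \eqref{eq:reduce} the normalized error is at most $8$, so $512$ frames per epoch suffice.

Finally, apply \eqref{eq:growth} with $m=\lceil\log_2n\rceil$. At least $|D|/8$ vertices lie within $mR_{j(u)}$ of $u$. Applying \eqref{eq:conc} to $d(\cdot,u)$ gives
\[
\mu(u)\le mR_{j(u)}+8\Gamma_1/|D| .
\]
Summing over $u$ and using \eqref{eq:classes} and \eqref{eq:mu} yields $\Gamma_\infty\lesssim\Gamma_1\log n$.
\end{pf}

\section{Examples}\label{sec:examples}

\emph{Expanders.} Fix $\Delta$ and $c>0$, and suppose that $|B_\G(X,1)|\ge(1+c)|X|$ whenever $|X|\le n/2$. With constants depending on $\Delta$ and $c$,
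\begin{equation}\label{eq:expander}
\Gamma_r=\Theta\big(n\log(1+\min\{r,n\})\big).
\end{equation}
By Remark~\ref{rem:gamma}, we may assume $r\le n$.

For the upper bound, let $f$ be Lipschitz with coordinatewise median zero, and let $s\ge0$ be an integer. The $s$-neighborhood of $\{f^l>s\}$ lies in $\{f^l>0\}$, so $|\{f^l>s\}|\le(1+c)^{-s}n/2$. The same holds for $-f^l$. Hence $\|f\|>s$ on at most $n\min\{1,r(1+c)^{-s}\}$ vertices, and $\sum_v\|f(v)\|=O(n\log(1+r))$. Centering at the mean at most doubles this sum.

For the lower bound we may assume $r\ge4$, since $\Gamma_r\ge n$. Split $\V$ into $r$ nonempty sets $X_l$ of size at most $2n/r$, and let $f^l=d_\G(\cdot,X_l)$. With $s=\lfloor\log_{\Delta+1}(r/4)\rfloor$ we have $|B_\G(X_l,s)|\le n/2$, so $\bar f^l\ge s/2$. Every vertex has a vanishing coordinate, and $|D|\ge n/(\Delta+1)$. This proves \eqref{eq:expander}.

For scalar signals on an expander, the optimal event-triggered rate per agent is thus independent of $n$, up to constants. The optimal time-triggered rate per agent grows like $\log n$. By Theorems~\ref{thm:lower} and~\ref{thm:tt}, no graph has a gap of larger order.

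\emph{Binary trees.} On a complete binary tree, let $f$ be the depth on one half and minus the depth on the other. Then $\bar f=0$ and $|D|\ge n/4$, while only $O(\sqrt n)$ vertices have less than half the maximum depth. Hence $\Gamma_1$ and $\Gamma_\infty$ are both of order $n\log n$. This tree has bounded degree and logarithmic diameter, as an expander does, but event triggering saves only a constant factor on it.

\emph{The triggering law of~\cite{GYY}.} Take $r=1$, $\phi_v(t)=t$, zero initial estimator states and identical design parameters. All agents fire together, so the coupling terms vanish. In the notation of~\cite{GYY}, the trigger variable satisfies $\eta(t)\le\eta(0)e^{-\alpha t}$, and an event occurs when $\theta\beta|x-\hat x|$ reaches $\eta$. The gap after an event at time $t$ is at most $\eta(0)e^{-\alpha t}/(\theta\beta)$. The number of broadcasts up to time $T$ is therefore at least exponential in $T$.

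By comparison, take $\epsilon_m=\varphi/(64\ln(m+3))$ in Theorem~\ref{thm:upper}. For a fixed network and fixed bounds, this gives zero steady-state error with $O(T\log T)$ broadcasts on every admissible input. Theorem~\ref{thm:lower} shows that this order is necessary for that tolerance. The improvement uses a common clock, relaying and knowledge of the whole graph, none of which the algorithm of~\cite{GYY} requires.

\section{Conclusion}\label{sec:conclusion}

Under bounds on neighboring signal differences, with a known graph, a common clock and instantaneous messages, the worst-case broadcast rate of dynamic average consensus has order $\Gamma_r\dot\varphi/\epsilon$ for small $\epsilon$, whenever the signal dimension or the degree is bounded. A fixed schedule must allow for the largest possible drift of each agent separately, and it pays $\Gamma_\infty$. An event-triggered algorithm pays only for the drift that one Lipschitz map can produce at once. It remains open whether the factor $\min\{r,\Delta^2\}$ can be removed from Theorem~\ref{thm:lower}, and whether the same rate can be reached without a common clock or knowledge of the graph.

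\end{document}
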